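# WOLFE DUALITY FOR STEADY CONVEX PROGRAMS, WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Wolfe's dual is studied for finite-dimensional programs with differentiable convex data. If the primal problem has a solution and each of its functions is *steady*, a condition on the attainment of minima over parallel flats, then the dual supremum equals the primal minimum, with no constraint qualification. Analytic, separable, piecewise quadratic and strictly convex functions are steady, and so are their sums and their compositions with affine maps. The steady functions form the largest class with this property among those which are closed under these two operations and contain the affine functions and the functions that are affine on no half-line. For solvable programs with arbitrary objectives, the weakest qualification ensuring equal extrema is also found.

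**1. Introduction.** The principal theorem of Wolfe [15, Theorem 2] assumes that a differentiable convex program has a solution and satisfies the Kuhn–Tucker constraint qualification. It concludes that (a) the dual problem has the same extreme value, and (b) this value is attained. Together these amount to the existence of multipliers, for which the weakest qualifications are known [3, 9]. Without a qualification (b) must be given up, as the problem of minimizing $y$ subject to $y^2\le0$ shows, unless the dual is altered, as in [2]. This paper asks what is needed for (a), the dual being left as it is.

Fiacco and McCormick [7] obtain (a) from penalty functions when the set of solutions is bounded. For unbounded solution sets, the closest work concerns the Lagrangian dual. That dual has no gap for consistent programs with faithfully convex or weakly analytic data (Rockafellar [13], Kummer [10]) or with separable data (Tseng [14]). Champion [4] and Ernst and Volle [6] give geometric criteria; the latter characterize the objectives, and the feasible sets, which always exclude a gap. These results bound the infimum of the Lagrangian, whereas Wolfe's dual requires that infimum to be attained. For convex polynomials the two duals coincide, but in general Wolfe's may be inconsistent although the Lagrangian gap is zero.

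Theorem 2 below proves (a), without any qualification, for solvable programs with steady data. Theorem 3 is its converse: from any function which is not steady it builds a solvable program with no Lagrangian gap and an inconsistent Wolfe dual. Theorem 4 gives the necessary and sufficient condition on the constraints for (a) to hold for every objective that has a minimizer. For a subclass of the steady functions, Theorem 5 finds the dual value even when the primal has no solution. Sec. 4 collects these results and supplies the three entries left open in Wolfe's table of outcomes. Limitations are discussed in Sec. 5.

**2. The problems.** The *data* $f,g_1,\dots,g_m$ are convex functions on $R^n$, differentiable unless the contrary is stated. Our $g_i$ are the negatives of Wolfe's.

*Primal problem.* Minimize $f(x)$ subject to
$$g_i(x)\le 0,\qquad i=1,\dots,m. \tag{1}$$

*Dual problem.* Maximize $L(x,u)=f(x)+\sum_i u_ig_i(x)$ subject to
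$$\nabla f(x)+\sum_i u_i\nabla g_i(x)=0,\qquad u\ge0. \tag{2}$$

Let $V$ be the primal infimum and $v$ the dual supremum, with $V=+\infty$ or $v=-\infty$ for an inconsistent problem. Always $v\le V$ [15, Theorem 1]. The Lagrangian dual has the value $\sup_{u\ge0}\inf_xL(x,u)$, which lies between $v$ and $V$.

We use two facts from [11, Theorems 8.3, 8.4, 8.6]. First, a finite convex function which is bounded above on one half-line of direction $d\neq0$ is non-increasing on every line of that direction; we say that it *recedes* along $d$. Second, an unbounded closed convex set contains a half-line issuing from any given one of its points. Thus a finite convex function receding in no direction has compact level sets and attains its minimum.

The *excess* of a differentiable convex function $\phi$ over its tangent plane at $a$ is
$$D_a(x)=\phi(x)-\phi(a)-\nabla\phi(a)(x-a)\ge0 .$$
If $D_a(b)=0$, then $b$ minimizes $D_a$, so that $\nabla\phi(b)=\nabla\phi(a)$ and $D_b=D_a$. In particular, $\nabla\phi$ is constant on any segment on which $\phi$ is constant, and is orthogonal to that segment. Also, if $\phi$ recedes along $d$ and $\nabla\phi(x)d=0$, then $\phi$ and $\nabla\phi$ are constant on the half-line from $x$ in the direction $d$.

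*Definition.* A *flat* is a translate of a linear subspace. The function $\phi$ is **steady** if, for every point $a$ and every flat $M$ with $\inf_M D_a=0$, the function $D_a$ attains its infimum on $M+w$ for all sufficiently small vectors $w$, including $w=0$. It is **firm** if every $D_a$ attains its infimum on every flat.

Firm functions are steady. Both properties survive the addition of an affine function. They also survive an affine substitution $T$, because the excess of $\phi\circ T$ at $a$ is $D_{Ta}\circ T$, and $T$ takes nearby parallel flats to nearby parallel flats.

The following differentiable convex functions are firm.

- Functions of one variable, trivially.
- Functions which are affine on no half-line, such as the strictly convex ones. Here $D_a$ has compact level sets.
- Faithfully convex functions, that is, those which are affine along a whole line whenever they are affine on a segment of it. These include the analytic ones. Here the zeros of $D_a$ form a flat $a+N$, and $D_a$ is constant along $N$ and has compact level sets in $a+N^\perp$.
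- Functions which are quadratic on each of finitely many polyhedra covering $R^n$. This follows from the theorem of Frank and Wolfe [8] that a quadratic function bounded below on a non-empty polyhedron attains its minimum there.

Both classes will be shown to be closed under addition.

Write $t^+=\max(t,0)$ and
$$P_k=f+k\sum_i (g_i^+)^2,\qquad k=1,2,\dots .$$
If $x$ minimizes $P_k$, then $u_i=2k\,g_i^+(x)$ satisfies (2), and $L(x,u)\ge P_k(x)$. Hence
$$v\ge \min P_k\quad\text{whenever this minimum is attained.}\tag{3}$$
This device and the next theorem are classical (see [7]). The proof is included because we need the theorem for non-differentiable functions.

**Theorem 1.** *Let $f,g_1,\dots,g_m$ be finite convex functions, not necessarily differentiable, with no common direction of recession. Then each $P_k$ has a minimizer $x^k$, and $P_k(x^k)\to V$. If $V<+\infty$, the $x^k$ are bounded and all their cluster points solve the primal problem. For differentiable data, $v=V$.*

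*Proof.* Suppose $P_k$ recedes along $d$. Then so does $f$, since $f\le P_k$. As $f$ has an affine minorant, $g_i^+(td)=O(\sqrt t)$ for $t\to+\infty$, and by convexity $g_i$ recedes along $d$ as well. This is excluded, so $P_k$ has compact level sets.

The numbers $P_k(x^k)$ increase to a limit $\alpha\le V$. If $\alpha=+\infty$, they tend to $V$. Otherwise the $x^k$ lie in the compact set $\{P_1\le\alpha\}$, and $\sum_i g_i^+(x^k)^2=O(1/k)$. Every cluster point then satisfies (1) and has $f\le\alpha$. It is therefore a solution, and $\alpha=V$. The last assertion follows from (3).

**3. The duality theorems.** We shall project out the directions in which the data recede. Reduction by projection was used by Abrams [1] for programs with unattained infima. The point needed here is that a single point can minimize all the functions at once on a fibre of the projection.

Let $\phi_0,\dots,\phi_m$ be steady, let $a$ be a point, and let $W$ be a subspace orthogonal to all the $\nabla\phi_i(a)$. For a subspace $Y\subset W$, put
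$$\phi_i^Y(x)=\inf_{y\in Y}\phi_i(x+y).$$
This function is convex and constant along $Y$. It is finite, since it lies above the tangent plane of $\phi_i$ at $a$. Call $x$ *good* (for $Y$) if each $\phi_i$ attains its infimum on $x+Y$.

**Lemma.** *The subspace $Y\subset W$ can be so chosen that*

(i) *if $x$ is good, one point of $x+Y$ minimizes all the $\phi_i$ on $x+Y$;*

(ii) *the $\phi_i^Y$ have no common direction of recession in $W\cap Y^\perp$.*

*Proof.* The zero subspace has property (i). Take $Y\subset W$ of greatest dimension with that property. Suppose that all the $\phi_i^Y$ recede along a non-zero $d\in W\cap Y^\perp$, and let $Y'$ be spanned by $Y$ and $d$.

Let $x$ be good for $Y'$, the minimum of $\phi_i$ on $x+Y'$ being attained at $b_i\in x+t_id+Y$. Put $t=\max_i t_i$ and $M=x+td+Y$. Since $M\subset x+Y'$ and $\phi_i^Y$ recedes along $d$,
$$\phi_i(b_i)\le \inf_M\phi_i=\phi_i^Y(x+td)\le\phi_i^Y(x+t_id)=\phi_i(b_i).$$
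The gradient $\nabla\phi_i(b_i)$ is orthogonal to $Y'$, so the excess of $\phi_i$ at $b_i$ agrees with $\phi_i-\phi_i(b_i)$ on $M$. Its infimum on $M$ is zero, and by steadiness this infimum is attained.

By (i) for $Y$, some point of $M$ now gives every $\phi_i$ the value $\phi_i(b_i)$. Thus $Y'$ has property (i), contrary to the choice of $Y$. This proves the lemma.

When $\phi_0=f$ and $\phi_i=g_i$, the *reduced problem* is to minimize $f^Y$ on $Y^\perp$ subject to $g_i^Y\le0$. Denote its penalty function by $Q_k=f^Y+k\sum_i((g_i^Y)^+)^2$. We have $P_k\ge Q_k$ everywhere, with equality at the common minimizers provided by (i). From this and (3),
$$v\ge Q_k(z)\quad\text{whenever } z \text{ is good and minimizes } Q_k. \tag{4}$$

We come to the principal result.

**Theorem 2.** *If $f,g_1,\dots,g_m$ are steady and the primal problem has a solution, then the dual problem is consistent and $v=V$.*

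*Proof.* Subtracting a constant from $f$, assume $V=0$. If some $g_i$ is negative at some solution, delete that constraint. The solution remains a local, and hence a global, solution of the smaller problem, so $V$ is unchanged. Dual points of the smaller problem become dual points of the original one, with the same value, on setting $u_i=0$. After finitely many deletions we may suppose that $\phi_0=f$ and all the $\phi_i=g_i$ vanish identically on the solution set
$$S=\{x\mid \phi_i(x)\le0,\ i=0,\dots,m\}.$$

Fix $a\in S$, and let $W$ be the orthogonal complement of the vectors $\nabla\phi_i(a)$, $i=0,\dots,m$. Each $\phi_i$ is constant on the convex set $S$, so $S\subset a+W$. On $a+W$, each $\phi_i$ coincides with its excess at $a$. Take $Y$ from the lemma, and consider the convex set
$$Z=\{x\mid \phi_i^Y(x)\le0,\ i=0,\dots,m\},$$
which contains $a$. We make two observations about it.

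First, *a good point of $Z$ lies in $a+W$.* Indeed, the common minimizer on $x+Y$ belongs to $S$, and so $x\in S+Y\subset a+W$.

Second, *if $x\in Z\cap(a+W)$, then all $\phi_i^Y(x)$ vanish and all points near $x$ are good.* On $x+Y$ the function $\phi_i$ is its own excess at $a$, so its infimum there is non-negative, and hence zero. By steadiness the excess attains its infimum on every nearby translate of $x+Y$. On each such translate it differs from $\phi_i$ by a constant.

Now let $x$ be any point of $Z$ other than $a$. The points of the segment from $a$ to $x$ belong to $Z$. Those close to $a$ are good, by the second observation, and so lie in $a+W$, by the first. It follows that $x\in a+W$. Thus $Z\subset a+W$, and the second observation applies to every point of $Z$.

In particular $f^Y$ vanishes on $Z$. The reduced problem therefore has the value $0$ and the solution set $Z\cap Y^\perp$. If its functions all receded along some $d\in Y^\perp$, the half-line from $a$ in that direction would lie in $Z$. Then $d\in W$, contrary to (ii).

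Theorem 1 thus applies to the reduced problem. It yields a bounded sequence of minimizers $z^k$ of $Q_k$, with $Q_k(z^k)\to0$ and with all cluster points in $Z$. Since $Z$ lies in the interior of the set of good points, $z^k$ is good for all large $k$. By (4), $v\ge0=V$, and the theorem is proved.

Steadiness can fail on the flat $M$ itself or only on its translates. Either failure can be made to destroy the dual.

**Theorem 3.** *Let $\phi$ be a differentiable convex function which is not steady. Then there is a program, with a linear objective and a single constraint $G\le0$, which has a solution and no Lagrangian gap, but whose dual constraints (2) are inconsistent. The function $G$ is the sum of an affine function and at most four functions $\psi\circ T$, where $T$ is affine and $\psi$ is either $\phi$ or a differentiable convex function which is affine on no half-line.*

*Proof.* One of the variables will be called $s$, and the objective will be $-s$. We construct $G$ with three properties:

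(α) $G(0)=0$ and $G\ge\omega(s)$, where $\omega\ge0$ is convex and vanishes only at $s=0$;

(β) $\partial G/\partial s\le0$ wherever $s\le0$;

(γ) for each fixed $s>0$, $G$ has no minimizer in the remaining variables.

These suffice. By (α) the origin is a solution and $V=0$. For $\delta>0$ and $u=\delta/\omega(\delta)$, convexity of $\omega$ gives $-s+uG\ge-\delta$ everywhere, so there is no Lagrangian gap. The constraints (2) require $u\,\partial G/\partial s=1$, whence $u>0$ and, by (β), $s>0$. They further require the other partial derivatives of $G$ to vanish, which (γ) forbids.

Choose $a$ and a flat $M=b+Y$ for which the definition of steadiness fails. Thus $\inf_MD_a=0$.

*Case 1: the infimum on $M$ is not attained.* For real $\tau$ and $s$ let
$$E(\tau,s)=\sqrt{\tau^2+s^2}+\sqrt{(\tau-2)^2+s^2}-2 .$$
This function is convex and non-negative. It is smooth except at $(0,0)$ and $(2,0)$, where it vanishes. Hence $E^2$ is convex and differentiable; it grows quadratically, and so is affine on no half-line. With $y$ ranging over $Y$, put
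$$G(\tau,s,y)=D_a\big(a+\tau(b-a)+y\big)+E(\tau,s)^2 .$$
As a function of $\tau$, $E$ is symmetric about $\tau=1$, and it is strictly convex when $s\ne0$. So (α) holds with $\omega(s)=E(1,s)^2$. Property (β) holds because $E^2$ is convex and even in $s$.

For fixed $s>0$ the infimum of $G$ is $\omega(s)$, approached with $\tau=1$. A minimizer would need both $\tau=1$ and $D_a(b+y)=0$, which is impossible. This is (γ).

*Case 2: the infimum on $M$ is attained.* Moving $a$ to a point where it is attained does not change $D_a$, so assume $M=a+Y$. For $z\in Y^\perp$ and $y\in Y$ write
$$D(z,y)=D_a(a+z+y),\qquad \bar D(z)=\inf_y D(z,y).$$
There are non-zero $z_j\to0$ at which this infimum is not attained. The function $\bar D$ is finite and convex, and $0\le\bar D(z)\le D(z,0)=o(|z|)$. Let $p_j$ be a subgradient of $\bar D$ at $z_j$. For unit vectors $e$,
$$|z_j|\,p_je\le\bar D(z_j+|z_j|e)=o(|z_j|)$$
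uniformly in $e$, so $p_j\to0$. Put $q_j=p_j+2z_j$, which also tends to zero.

We shall let $s$ steer the minimizing $z$ onto the points $z_j$. Fix a $C^\infty$ function $\eta$ on the line, equal to $1$ on $[1,2]$ and supported in $(3/4,3)$. Fix also a $C^\infty$ function $\chi$ of compact support on $Y^\perp$, equal to $1$ on the unit ball. Given $\varepsilon>0$, pass to a subsequence, indexed by $j\ge0$, with $|z_j|<1$ and $|q_j|\le\varepsilon4^{-j^2}$. For $j<0$ let $z_j,p_j,q_j$ repeat $z_0,p_0,q_0$. Define
$$B(s)=\sum_{j=-\infty}^{\infty}\eta(4^js)\,q_j,\qquad \psi(z,s)=|z|^2+s^2-\chi(z)\,z\cdot B(s).$$

The terms of $B$ have disjoint supports in $s>0$. The $r$th derivative of the $j$th term is at most a constant, depending only on $\eta$ and $r$, times $4^{jr}|q_j|$. This tends to zero as $j\to+\infty$. Hence $B$ is $C^\infty$ and vanishes for $s\le0$. Moreover $B$, $B'$ and $B''$ are bounded by a fixed multiple of $\varepsilon$.

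Choose $\varepsilon$ so small that the Hessian of $\chi(z)\,z\cdot B(s)$ has norm at most $1$ everywhere. Then $\psi$ is strictly convex. Since $\psi$ and its gradient vanish at the origin, $\psi\ge\frac12(|z|^2+s^2)$.

If $1\le4^js\le2$, then
$$\nabla_z\psi(z_j,s)=2z_j-q_j=-p_j .$$
So $z_j$ is the unique minimizer of the strictly convex function $\bar D(z)+\psi(z,s)$. Because the infimum defining $\bar D(z_j)$ is not attained, $D(z,y)+\psi(z,s)$ has no minimizer in $(z,y)$ for such $s$.

Those values cover only part of the positive axis, so we take two copies out of phase:
$$G(z,y,z',y',s)=D(z,y)+\psi(z,s)+D(z',y')+\psi(z',s/2).$$
Property (α) holds with $\omega(s)=s^2/2$. For $s\le0$ we have $\partial G/\partial s=5s/2$, which gives (β). For $s>0$ there is an integer $j$ such that one of $4^js$ and $4^js/2$ lies in $[1,2]$. The corresponding copy has no minimizer, and neither has $G$. This is (γ), and the theorem follows.

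Call a class of differentiable convex functions, in any numbers of variables, *ample* if it is closed under addition and affine substitution, and contains the affine functions and all those which are affine on no half-line.

**Corollary.** *The steady functions form an ample class. The equation $v=V$ holds for all solvable programs with data in a given ample class if, and only if, every member of the class is steady.*

*Proof.* The second statement is Theorems 2 and 3. For the first, only addition remains to be checked. If a sum $\phi$ of two steady functions were not steady, the function $G$ of Theorem 3 would be a sum $G_1+\dots+G_r$ of steady functions. Introduce new variables $t_j$, and minimize $-s$ subject to
$$G_j-t_j\le0\quad(j=1,\dots,r),\qquad t_1+\dots+t_r\le0 .$$
This program has steady data and a solution, so its dual is consistent by Theorem 2. The equations (2) belonging to the $t_j$ make all the multipliers equal. The remaining equations are then the dual constraints of the program of Theorem 3, which are inconsistent. This contradiction proves the corollary.

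Sums of firm functions are firm. To see this, let $D_1,D_2$ be the excesses at $a$ of two firm functions, and let $x+W$ be a flat. Apply the lemma to $D_1,D_2$; every point is good. The functions $D_1^Y,D_2^Y$ are non-negative, so their sum recedes only in directions in which both do. By (ii) the sum has a minimizer $z$ on $x+(W\cap Y^\perp)$. The common minimizer on $z+Y$ then minimizes $D_1+D_2$ on $x+W$.

If the objective is allowed to be arbitrary, something must be asked of the constraints jointly. Let $C$ be the set defined by (1), and consider the following qualification.

(Q) *Whenever a linear function $cx$ attains its minimum over $C$ at every point of a half-line, there are a point $x$ of that half-line and $u\ge0$ with $c+\sum_iu_i\nabla g_i(x)=0$ and $u_ig_i(x)=0$ for all $i$.*

The Kuhn–Tucker qualification implies (Q). The converse is false: the constraint $((x^2-y)^+)^2\le0$ in the plane satisfies (Q), although no non-zero linear objective has multipliers.

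**Theorem 4.** *Let $g_1,\dots,g_m$ be given. In order that $v=V$ for every differentiable convex $f$ for which the primal problem has a solution, it is necessary and sufficient that (Q) hold.*

*Proof.* Assume (Q). If the solution set is bounded, the data have no common direction of recession, and Theorem 1 applies. Otherwise the solution set contains a half-line, on which $\nabla f$ has a constant value $c$. Every point of that half-line minimizes $cx$ over $C$, and (Q) supplies a dual point of value $V$.

Now let (Q) fail for $c$ and a half-line $H$. After a translation, $H=\{td\mid t\ge0\}$ with $|d|=1$, and $cd=0$. Put
$$f(x)=cx+h(x),\qquad h(x)=(|x|-dx)^2 ;$$
the function $|x|-dx$ is borrowed from Duffin's well-known example of a duality gap. The function $h$ is convex and differentiable, and it vanishes together with its gradient on $H$. Off $H$ we have $\nabla h(x)d<0$. Every point of $H$ solves the primal problem, and $V=0$.

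Each $g_i$ is non-positive on $H$, and so recedes along $d$. If $(x,u)$ satisfies (2), then
$$\nabla h(x)d+\sum_iu_i\nabla g_i(x)d=0,$$
and no term is positive. Hence $x\in H$, and $\nabla g_i(x)d=0$ whenever $u_i>0$. For these $i$, both $g_i$ and $\nabla g_i$ are constant on $H$ from $x$ onward.

Choose $\bar x\in H$ so far out that every $g_i$ which is eventually constant on $H$ is constant from $\bar x$ onward. Replacing $x$ by $\bar x$ preserves both (2) and the value of $L$. Therefore $v$ is the value of the linear program
$$\text{maximize }\sum_iu_ig_i(\bar x)\quad\text{subject to}\quad c+\sum_iu_i\nabla g_i(\bar x)=0,\ \ u\ge0 .$$
This program is either inconsistent or attains a maximum, which is at most zero. A maximum of zero would provide the multipliers required in (Q). Thus $v<0=V$, as was to be shown.

For firm data, the hypothesis that the primal has a solution can be exchanged for one on the dual. A positive dual point plays the same part in geometric programming [5] and in Rockafellar's theory of faithfully convex programs [12], which are the models for the next theorem. For $I\subset\{1,\dots,m\}$, let $V(I)$ be the infimum of $f$ under the constraints indexed by $I$.

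**Theorem 5.** *Let the data be firm. If (2) has a solution with every $u_i>0$, then $v=V$: either the primal problem has a solution, or it is inconsistent and the dual is unbounded. Whenever the dual is consistent, $v$ is the largest of the numbers $V(I)$, where $I=\{i\mid u_i>0\}$ and $(x,u)$ satisfies (2).*

*Proof.* Let $(a,u)$ satisfy (2) with all $u_i>0$. Put $\phi_0=f$, $\phi_i=g_i$, $u_0=1$ and $c_i=\nabla\phi_i(a)$, and apply the lemma with $W$ the orthogonal complement of the $c_i$. By firmness every point is good. By (i), the reduced problem has the value $V$, and its solutions give solutions of the primal.

Suppose all the $\phi_i^Y$ recede along $d\in Y^\perp$. Since $\phi_i^Y(x)\ge\phi_i(a)+c_i(x-a)$, we have $c_id\le0$ for each $i$. But $\sum_{i=0}^m u_ic_i=0$, so every $c_id$ vanishes and $d\in W$, contrary to (ii). Theorem 1 for the reduced problem, together with (4), now gives the first assertion.

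Next let $(x,u)$ be any dual point, and let $I=\{i\mid u_i>0\}$. Apply the first assertion to the problem with the constraints indexed by $I$. Its dual points are dual points of the full problem, so $L(x,u)\le V(I)\le v$. There are only finitely many sets $I$, and the second assertion follows.

Firmness is needed here even when the constraints are linear. Suppose $D_a$ has no minimizer on a flat $M$, and minimize $D_a$ over $M$, describing $M$ by pairs of opposite inequalities. The point $a$ with all $u_i=1$ satisfies (2), yet the primal is consistent and has no solution.

**4. The state of affairs.** The table shows, for each combination of hypotheses, whether the existence of a primal solution forces $v=V$.

TABLE. *Equality of the extrema when the primal has a solution.*

| OBJECTIVE | Constraints satisfying (Q) | Steady constraints | Arbitrary constraints |
|---|---|---|---|
| Steady | YES (a) | YES (b) | NO (c) |
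| Arbitrary | YES (a) | NO (d) | NO (c, d) |

(a) By Theorem 4, which also shows that (Q) cannot be weakened in the second row.

(b) By Theorem 2. The corollary shows that no larger ample class will do.

(c) By Theorem 3, even with a linear objective and one constraint.

(d) By Theorem 4, since the constraint $y^2\le0$ in the $(x,y)$-plane violates (Q).

Wolfe [15, Sec. 4] left undecided three combinations of outcomes in which the primal has no solution. All three occur under his constraint qualification. The examples are elementary, and no priority is claimed for them.

*Primal bounded without solution, dual solvable.* Minimize $y$ subject to $-y\le0$ and $1+e^x-y\le0$. The constraints can be satisfied strictly, and $V=1$ is not attained. The equations (2) force $u=(1,0)$, so $v=0$ is attained. The data are analytic, so this also shows that Theorem 2 needs a primal solution.

*Both problems bounded without solution.* Minimize $(y+1)^2+((y+e^x)^+)^2$ subject to $-y\le0$. Again $V=1$ is not attained. The dual constraints are $y\le-e^x$ and $u=2(y+1)\ge0$. The dual objective is then $1-y^2$, with $-1\le y<0$.

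*Primal inconsistent, dual bounded without solution.* Minimize $y$ subject to $e^x\le0$ and $y^2\le0$; the qualification holds vacuously. The dual constraints give $u_1=0$ and $y=-1/(2u_2)$, and the dual objective is $-1/(4u_2)$ with $u_2>0$.

**5. Critique.** Theorem 2 provides dual points whose values approach $V$, but it does not provide a dual solution. Its proof shows where to look for such points: they come from minimizers of the quadratic penalty function of a suitable subset of the constraints. It does not identify that subset in advance, and it gives no rate of convergence.

Steadiness is a global condition, and in practice it would be verified by assembling the data from the functions listed in Sec. 2. The simplest functions lacking it are $((y+e^x)^+)^2$, which falls under Case 1 of Theorem 3, and the function $h$ of Theorem 4 in the plane, which falls under Case 2.

Steadiness is strictly weaker than firmness. Consider
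$$\phi(x,y)=x^2+((x-1+e^y)^+)^2,$$
which has no minimizer on the line $x=1$ and so is not firm. Where $x+e^y>1$ its Hessian is positive definite, so the excess at such a point has compact level sets. At any other point $(\xi,\zeta)$ we have $\xi<1$, and the excess is $(x-\xi)^2+((x-1+e^y)^+)^2$. This attains its minimum on the plane, on every non-vertical line, and on every vertical line with $x<1$. The only vertical line on which its infimum is zero is $x=\xi$. Hence $\phi$ is steady.

Finally, the necessity statements concern classes of programs. A particular program may have $v=V$ although its data are not steady and (Q) fails, for instance because its solution set is bounded. What Theorems 3 and 4 exclude is a weaker hypothesis, on the members of an ample class or on the constraints alone, which guarantees equal extrema for all solvable programs.
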